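# How low can the plateau go? Random initial states and eigenstate complexity in the Krylov basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spread complexity of a Haar-random state saturates below half the dimension $N$, an effect that has been attributed to localization on the Krylov chain. We ask how far a Hamiltonian can push it down. For every nondegenerate spectrum we prove an exact sum rule: the mean plateau is $(N-1)/2$ minus the mean width of the energy eigenstates on the chain divided by the Dyson index of the state. At fixed index, narrower eigenstates therefore *raise* the plateau. We deduce a lower bound on the mean plateau that is independent of the spectrum, equal to $(\pi^2-4)N/16-1/2$ for complex states. We then consider densities of states generated by nested Lanczos intervals, such as the semicircle and the Gaussian, with levels converging locally to a simple stationary point process. We prove that the density and this process determine the limit law of eigenstate complexity. For Wigner–Dyson statistics and random states of matching index the law is explicit, and the mean GOE and GSE plateaus are asymptotic to $(\frac92-6\ln2)N$ and $(\frac{61}4-\frac{3\pi^2}2)N$. Under the same hypotheses, no spectrum with a semicircle density has a limiting complex-state plateau more than $1.5\%$ below that of the GUE.

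## 1 Introduction

The Lanczos algorithm turns a quantum system into a particle hopping on a chain, and spread complexity is the mean position of that particle [2]. In dimension $N$ it eventually fluctuates about a plateau. Balasubramanian, Magan and Wu [1] argued that for initial states with smooth energy support the plateau sees only the density of states. For the infinite-temperature thermofield double (TFD) it equals $(N-1)/2$.

For Haar-random states they found a lower value numerically. To explain it they introduced the *eigenstate complexity*, the mean position of an energy eigenstate on the chain. They traced the deficit to a negative correlation between this position and the overlap with the initial state, which they attributed to Anderson localization. They also saw that the fluctuations of eigenstate complexity in chaotic spin chains match those of Random Matrix Theory (RMT).

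Localization on the Krylov chain is associated with suppressed complexity in other settings too [3, 5]. One might thus expect that a suitable Hamiltonian could trap a random state near the start of the chain. So we ask:

> *How low can the plateau of a random initial state be, over all Hamiltonians?*

The answer is that it cannot be much lower than in RMT, and that localization moves it upward.

The closest earlier work is by Medina-Guerra, Gornyi and Gefen [4], who solved the circular ensembles with random states of matching symmetry. They obtained the plateau from a Brownian description of the eigenvectors, related to [8, 9]. Numerically, they found that kicked tops and Floquet circuits follow their formula, and that independent eigenphases give a *higher* plateau. Dependence on the initial state is studied in [6], and an approximate relation between level statistics and spread complexity is given in [7].

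The solution in [4] rests on the independence of the recursion coefficients in one ensemble. Our sum rule and bounds hold for each individual spectrum, and our limit theorem uses only the density of states and the local level statistics. In terms of orthogonal polynomials, the limit theorem gives Christoffel function asymptotics on irregular nodes, at degree proportional to their number. Regular nodes are treated in [10], and absolutely continuous measures in [11] and its references.

Sec. 2 sets up notation. In Sec. 3 we prove the sum rule and the lower bound for all nondegenerate spectra, and show that $N/2$ can be approached at any density of states. In Sec. 4 we prove the limit theorem for eigenstate complexity, under two hypotheses stated there. In Sec. 5 we evaluate the limit for Wigner–Dyson statistics and compare it with the lower bound. Sec. 6 discusses what remains open.

## 2 Random initial states and the Lanczos approach

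### 2.1 Eigenstates on the Krylov chain

Let $H$ have $N\ge2$ distinct eigenvalues $E_i$, and write
$$|\langle E_i|\psi\rangle|^2=w_i/W,\qquad W=\sum_jw_j,\qquad w_i>0 .$$
A *random state of Dyson index $\beta$* has independent weights with the Gamma density $w^{\alpha-1}e^{-w}/\Gamma(\alpha)$, where
$$\alpha=\beta/2 .$$
Real and complex Haar states have $\beta=1$ and $2$. Complex Haar states on $N$ Kramers pairs have $\beta=4$. We allow any $\beta>0$. The infinite-temperature TFD corresponds to $w_i=1$.

Gram–Schmidt applied to $H^n|\psi\rangle$ gives the Krylov basis $|K_0\rangle,\dots,|K_{N-1}\rangle$. Put
$$q_i(n)=|\langle K_n|E_i\rangle|^2,\qquad \ell_{i,k}=\sum_{n<k}q_i(n),\qquad\text{so that}\qquad \sum_i\ell_{i,k}=k. \tag{1}$$
The eigenstate complexity and the *width* of an eigenstate are
$$C_i=\sum_n n\,q_i(n)=\sum_{k=1}^{N-1}(1-\ell_{i,k}),\qquad D_i=\sum_{n,n'}|n-n'|\,q_i(n)q_i(n')=2\sum_{k=1}^{N-1}\ell_{i,k}(1-\ell_{i,k}). \tag{2}$$
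Averaging over time removes interference between levels. The late-time distribution and the plateau are therefore
$$\bar p_n=\sum_i\frac{w_i}{W}\,q_i(n),\qquad C_{\rm plateau}=\sum_nn\,\bar p_n=\sum_i\frac{w_i}W\,C_i .$$
The same definitions apply to a Floquet operator, with the $E_i$ on the unit circle.

### 2.2 A variational formula

The number $\ell_{i,k}$ is the squared norm of the projection of $|E_i\rangle$ onto $\{p(H)|\psi\rangle:\deg p<k\}$. This gives the classical extremal formula for Christoffel functions,
$$\ell_{i,k}=\max_{\deg p<k}\frac{w_i|p(E_i)|^2}{\sum_jw_j|p(E_j)|^2}=\frac{w_i}{w_i+z_{i,k}},\qquad z_{i,k}=\min_{\substack{\deg p<k\\ p(E_i)=1}}\ \sum_{j\ne i}w_j|p(E_j)|^2. \tag{3}$$
The useful feature is that $z_{i,k}$ does not depend on $w_i$.

## 3 The plateau of an arbitrary Hamiltonian

In this section the spectrum is fixed, and $\mathbb E$ averages only over the initial state.

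### 3.1 A sum rule

**Theorem 1.** *For any Hamiltonian or Floquet operator with $N$ distinct eigenvalues, and a random state of index $\beta$,*
$$\mathbb E\sum_{n<k}\bar p_n=\frac kN+\frac1{\alpha N}\sum_i\mathbb E\,\ell_{i,k}(1-\ell_{i,k}). \tag{4}$$
*Consequently,*
$$\mathbb E\,C_{\rm plateau}=\frac{N-1}2-\frac1{\beta N}\sum_i\mathbb E\,D_i. \tag{5}$$

*Proof.* For Gamma weights, $W$ is independent of the ratios $w_j/W$, and $\ell_{i,k}$ depends only on these ratios. Hence $\mathbb E[\ell_{i,k}w_i/W]=\mathbb E[w_i\ell_{i,k}]/(\alpha N)$. Integration by parts against the Gamma density gives
$$\mathbb E[wf(w)]=\alpha\,\mathbb Ef(w)+\mathbb E[wf'(w)]. \tag{6}$$
By (3), $w_i\,\partial\ell_{i,k}/\partial w_i=\ell_{i,k}(1-\ell_{i,k})$. Applying (6) to $w_i$ and summing over $i$ gives (4). Summing over $k$ and using (2) gives (5). ∎

For $\beta=2$ the right side of (4) is $N^{-1}\sum_i\mathbb E[1-(1-\ell_{i,k})^2]$, which has a simple reading. Pick an eigenstate uniformly and measure the Krylov position in two copies of it. *Averaged over complex Haar states, the late-time position has exactly the law of the smaller of the two outcomes.*

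The proof also gives $\partial C_i/\partial\ln w_i=-D_i/2$. This confirms the negative correlation proposed in [1], but its size is set by how *extended* the eigenstate is. A sharply localized eigenstate barely moves when its weight changes by a factor of order one.

### 3.2 A universal floor

For a Gamma variable $w$, define $m$ on $[0,\infty]$ and $h$ on $[0,1]$ by
$$m(z)=\mathbb E\frac w{w+z},\qquad h(m(z))=\mathbb E\frac{wz}{(w+z)^2}=\alpha(1-m(z))-z\,m(z). \tag{7}$$
The last equality is (6), and $h(0)=h(1)=0$. Below, $(x)_j$ is the rising factorial.

**Theorem 2.** *In the setting of Theorem 1,*
$$c_\beta N-\frac12\le\mathbb E\,C_{\rm plateau}\le\frac{N-1}2,\qquad c_\beta=\frac12-\sum_{j\ge1}\frac{(1/2)_j}{(4j^2-1)\,(\alpha+1/2)_j}. \tag{8}$$
*In particular,*
$$c_1=\frac{\pi-2}4,\qquad c_2=\frac{\pi^2-4}{16},\qquad c_4=\frac{3\pi^2-16}{32}.$$
*Moreover $\operatorname{Var}C_{\rm plateau}\le K_\beta N$, where $K_\beta$ depends only on $\beta$.*

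The variance bound makes (8) a statement about typical individual states, up to errors of order $\sqrt N$.

*Proof.* The upper bound follows from (5).

For the lower bound we show that $h$ is concave, by the argument used for isoperimetric profiles [12]. The function $F(\theta)=m(e^{-\theta})$ is the distribution function of $L-\ln w$, where $L$ is an independent logistic variable. Both summands have log-concave densities, so $F'$ is log-concave. Since $h(F)=F'$, the derivative $h'(F)=F''/F'$ is decreasing.

Now condition on $z_{i,k}$, and use Jensen's inequality and (1):
$$\frac1N\sum_i\mathbb E\,\ell_{i,k}(1-\ell_{i,k})=\frac1N\sum_i\mathbb E\,h(m(z_{i,k}))\le h(k/N). \tag{9}$$
Concavity also gives $\sum_kh(k/N)\le N\int_0^1h$. So the lower bound holds with
$$c_\beta=\frac12-\frac1\alpha\int_0^1h=\frac1{2\alpha}\int_0^\infty m(z)^2dz=\frac1{2\alpha}\,\mathbb E\,\frac{ww'}{w-w'}\ln\frac w{w'} .$$
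The second step uses (7) and an integration by parts, and $w'$ is an independent copy of $w$.

The ratio $X=(w-w')/(w+w')$ is independent of $w+w'$, and $\mathbb EX^{2j}=(1/2)_j/(\alpha+1/2)_j$. Thus
$$c_\beta=\mathbb E\,\frac{1-X^2}{4X}\ln\frac{1+X}{1-X}=\frac12-\sum_{j\ge1}\frac{\mathbb EX^{2j}}{4j^2-1}.$$
For $\beta=2,4$ the series is summed by partial fractions. For $\beta=1$ one uses the Taylor series of $\sqrt{1-t^2}$ and $\arcsin t$ at $t=1$.

For the variance, fix $k$ and let $P$ project onto the first $k$ Krylov vectors. In the energy basis, up to phases, $P=\mathsf w^{1/2}V(V^*\mathsf wV)^{-1}V^*\mathsf w^{1/2}$, with $\mathsf w=\operatorname{diag}(w_i)$ and $V_{in}=E_i^n$ for $n<k$. Differentiating $G=\sum_iw_iP_{ii}$ gives
$$\frac{\partial G}{\partial\ln w_j}=2w_jP_{jj}-\sum_i|P_{ij}|^2w_i .$$
The symmetric matrix $(|P_{ij}|^2)$ has row sums at most one, so this gradient has squared norm at most $9\sum_jw_j^2$.

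The $\ln w_j$ are independent and log-concave, so they satisfy a Poincaré inequality with a constant depending only on $\beta$ [12]. Hence $\operatorname{Var}G=O(N)$. Finally, $G=W\sum_{n<k}\bar p_n$ is a product of independent factors, so $\operatorname{Var}\sum_{n<k}\bar p_n\le\operatorname{Var}G/(\alpha N)^2=O(1/N)$. Adding standard deviations over $k$ completes the proof. ∎

For comparison, $c_2\approx0.3669$, while the circular unitary ensemble has plateau $\approx0.3762N$ [4]. For Floquet operators the constant $c_2$ therefore cannot be improved by as much as $3\%$.

### 3.3 Reaching the ceiling

The upper bound is asymptotically attained at every density of states, as the next result shows with $1\ll L\ll N$.

**Proposition 3.** *Given $N$ distinct real levels and an integer $L\ge1$, there are $N$ distinct real levels whose counting function differs from the original by at most $L$, and for which*
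$$\mathbb E\,C_{\rm plateau}\ge\frac{N-1}2-\frac4\beta\Big\lceil\frac NL\Big\rceil .$$

*Proof.* Split the levels into $\lceil N/L\rceil$ consecutive blocks of size at most $L$. Replace the $j$th level of a block by $e+\delta^j$, where $e$ is the lowest level of the block and $\delta$ is small.

Fix $w$ and $k$. Let $S$ be a random set of $k$ levels, with probability proportional to $\prod_{i\in S}w_i\prod_{i<j\in S}(E_i-E_j)^2$. This is the determinantal process with kernel $P$ [13]. So $\Pr(i\in S)=\ell_{i,k}$, and the indicators of distinct levels have covariance $-|P_{ij}|^2\le0$.

For a block $B$, put $r=|S\cap B|$ and $g=\sum_{i\in B}\ell_{i,k}(1-\ell_{i,k})$, so that $\operatorname{Var}r\le g$. Occupied indices $j_1<\dots<j_r$ in $B$ contribute a factor of order $\delta^{2\sum_a(r-a)j_a}$, while factors between blocks have positive limits. Hence $S\cap B$ contains the indices $1,\dots,r-1$ with probability tending to one as $\delta\to0$. For an independent copy $S'$,
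$$g=\tfrac12\mathbb E|(S\triangle S')\cap B|\le1+\tfrac12\mathbb E|r-r'|+o(1)\le1+\sqrt{g/2}+o(1).$$
Thus $\limsup_{\delta\to0}g\le2$. Average over $w$, sum over blocks and over the $N-1$ values of $k$, and use (4). ∎

## 4 Universal statistics of eigenstate complexity

### 4.1 The large $N$ limit

We now consider a sequence of possibly random Hamiltonians with distinct levels. Let $J_x=[a(x)-2b(x),\,a(x)+2b(x)]$, with $b(x)>0$, be intervals that are nested and decreasing in $x\in(0,1)$. Define
$$\sigma_x(E)=\int_0^x\frac{\mathbf 1\{E\in\operatorname{int}J_y\}\,dy}{\pi\sqrt{4b(y)^2-(E-a(y))^2}},\qquad\rho=\sigma_1,\qquad\nu(x,E)=\frac{\sigma_x(E)}{\rho(E)} . \tag{10}$$
The formula for $\rho$ is the relation between the density of states and the mean Lanczos spectrum used in [1]. The measures $\sigma_x$ are the constrained equilibrium measures of the Lanczos method [14]. Here (10) is only a condition on $\rho$, and we assume nothing about the actual Lanczos coefficients. With $a=0$, the choice $b^2=1-x$ gives the semicircle and $b^2=-\frac12\ln x$ gives the Gaussian.

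Our two hypotheses are as follows.

**(A)** The empirical distribution of levels converges weakly in probability to a density $\rho$ of the form (10), finite and continuous in the interior of its support.

**(B)** If $e$ is drawn independently from $\rho$, then $\big(e,\{N\rho(e)(E_j-e)\}_j\big)$ converges in law to $(e,\Xi)$. Here $\Xi$ is independent of $e$, and is a simple stationary point process whose density is almost surely one.

Independent levels satisfy (B) with Poisson $\Xi$. With Wigner–Dyson $\Xi$, (B) is an energy-averaged form of the Bohigas–Giannoni–Schmit conjecture. No rigidity estimate or minimal gap is required.

Let the weights be positive and i.i.d. with finite mean, independent of the levels. This covers random states and the infinite-temperature TFD. Write $\mathbb E^0$ for the Palm law of $\Xi$, that is, the process $\{u_j\}$ seen from a typical point $u_0=0$, with independent weights $w_j$ attached.

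Let $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. For $0<\nu\le1$, let $\mathcal S_\nu$ be the real span of the functions $\operatorname{sinc}(\nu'(u-t))$ with $t\in\mathbb R$ and $0<\nu'<\nu$. The local analogue of (3) is
$$\Lambda_\nu=\sup_{0\ne f\in\mathcal S_\nu}\frac{w_0f(0)^2}{\sum_jw_jf(u_j)^2}. \tag{11}$$

**Theorem 4.** *Assume (A) and (B), and let $I$ be a uniformly chosen level. In finite-dimensional distributions,*
$$\big(E_I,\ w_I,\ (\ell_{I,\lceil xN\rceil})_{0<x<1}\big)\Longrightarrow\big(e,\ w_0,\ (\Lambda_{\nu(x,e)})_{0<x<1}\big),$$
*where $e\sim\rho$ is independent of the Palm process. Jointly with this,*
$$\frac{C_I}N\Longrightarrow\int_0^1\big(1-\Lambda_{\nu(x,e)}\big)\,dx. \tag{12}$$
*For a random state of index $\beta$, put $g(\nu)=\mathbb E^0\Lambda_\nu(1-\Lambda_\nu)$. Then*
$$\lim\frac{\mathbb E\,C_{\rm plateau}}N=\frac12-\frac1\alpha\iint\rho(E)\,g(\nu(x,E))\,dx\,dE\ \ge\ \frac12-\frac1\alpha\iint\rho(E)\,h(\nu(x,E))\,dx\,dE. \tag{13}$$
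*The same holds, with $\nu(x,E)=x$, for Floquet operators with uniform eigenphase density that satisfy (B).*

We will bound $\ell_{I,k}$ from below with trial polynomials, and then show that (1) forces equality. This strategy is borrowed from the theory of Christoffel functions of a fixed measure [15].

### 4.2 Trial polynomials

**Lemma 5.** *Let deterministic spectra satisfy (A). Let $e_N\to e$, where $e$ is interior to the support of $\rho$, and let $0<s<\sigma_x(e)$. For large $N$ there are real polynomials $p_N$ of degree less than $xN$ such that*
$$p_N(e_N+u/N)\to\operatorname{sinc}(su)\ \text{ locally uniformly},\qquad|p_N(E_j)|\le\frac K{1+N|E_j-e_N|}\ \text{ for all }j,$$
*with $K$ independent of $N$.*

*Proof.* Choose $y<x$ with $\sigma_y(e)=s$, and write $\sigma=\sigma_y$ and $J=J_y$. Nesting has four consequences:

- $e$ lies in the interior of $J$, because $\sigma_y(e)<\sigma_x(e)$.
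- $\sigma=\rho$ outside $J$.
- $\sigma$ is positive and real-analytic in the interior of $J$.
- The potential $U(z)=\int\ln\frac{|z-t|}{1+|t|}\,\sigma(t)\,dt$ equals a constant $U_0$ on $J$, because an arcsine law has constant potential on its interval.

Put $\Phi_N(z)=\int_{e_N}^z\sigma$ and $R_N(z)=\prod_t\frac{z-t}{1+|t|}$. The product runs over all levels outside $J$, and over all $t\in J$ with $N\Phi_N(t)\in\mathbb Z$. The counting measure of these zeros, divided by $N$, converges weakly to $\sigma$. By standard potential theory [16],
$$\deg R_N=(y+o(1))N,\qquad\tfrac1N\ln|R_N|\to U\ \text{ in }L^1_{\rm loc}(\mathbb C),\qquad\limsup_N\max_J\tfrac1N\ln|R_N|\le U_0 .$$

Take a small disc about $e$ on which $\Phi_N$ is univalent. There $R_N$ and $\sin(\pi N\Phi_N)$ have the same simple zeros, so
$$\phi_N=\frac1N\ln\left|\frac{R_N}{\sin(\pi N\Phi_N)}\right|$$
is harmonic. It converges in $L^1$ to the continuous function $U-\pi|\operatorname{Im}\Phi_N|$, which does not depend on $N$. For harmonic functions, $L^1$ convergence implies local convergence of all derivatives. Hence $\phi_N\to U_0$ in $C^2$ on a real interval $[e-\delta,e+\delta]$.

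We next cancel the remaining slope and add damping. With $d=E-e_N$, $M=\lfloor(x-y)N/3\rfloor$ and $\kappa=1/(2|J|^2)$, set
$$T_N=1-\frac NM\phi_N'(e_N)\,d-\kappa d^2,\qquad Q_N=\pm e^{-N\phi_N(e_N)}R_N\,T_N^M .$$
For large $N$ we have $T_N>0$ on $J$ and $\deg Q_N<xN$. On $[e-\delta,e+\delta]$, with the right choice of sign,
$$Q_N=\sin(\pi N\Phi_N)\exp\big(N[\phi_N(E)-\phi_N(e_N)]+M\ln T_N\big).$$
Since $\ln T_N\le T_N-1$, the exponent is at most $o(N)d^2-M\kappa d^2\le0$. It tends to zero uniformly for $d=O(1/N)$.

On the rest of $J$ we have $|Q_N|\le\exp(o(N)-M\kappa\delta^2/4)\le1$. At every level outside $J$, $Q_N$ vanishes. The polynomial $p_N=Q_N/(\pi sNd)$ therefore has both required properties. ∎

### 4.3 Counting dimensions

**Lemma 6.** *For $\Xi$ as in (B) and $0<\nu\le1$, we have $\mathbb E^0\Lambda_\nu\ge\nu$.*

The proof is a von Neumann dimension count, in the spirit of [17].

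*Proof.* Fix $\nu'<\nu$ and work with the stationary weighted process. Almost surely $\sum_jw_j/(1+u_j^2)<\infty$. Let $\mathcal H\subset L^2(\mathbb R)$ be the Paley–Wiener space with reproducing kernel $k_t(u)=\nu'\operatorname{sinc}(\nu'(u-t))$.

On the dense span of the $k_t$, define $Tf=(\sqrt{w_j}f(u_j))_j\in\ell^2$. Point evaluations are continuous on $\mathcal H$, so $T$ is closable and its closure is given by the same formula.

The closure is injective. Indeed, $f\in\mathcal H$ obeys $|f(z)|\le Ke^{\pi\nu'|\operatorname{Im}z|}$. If $f\ne0$, Jensen's formula bounds the number $n(t)$ of its zeros in $|z|\le t$ by $\int_1^Rn(t)\,dt/t\le2\nu'R+O(\ln R)$. Vanishing on $\Xi$ would force $n(t)\ge(2+o(1))t$, which is impossible since $\nu'<1$.

The polar decomposition thus provides an isometry $V$ from $\mathcal H$ onto $\overline{\operatorname{ran}T}$. It is the strong limit of $T(T^*T+\eta)^{-1/2}$ as $\eta\downarrow0$, so it is measurable in the configuration and covariant under translations. The function $\tau(t,u_j)=|\langle\delta_j,Vk_t\rangle|^2$ satisfies
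$$\sum_j\tau(t,u_j)=\|k_t\|^2=\nu',\qquad\int\tau(t,u_j)\,dt=\|V^*\delta_j\|^2 .$$
By stationarity, the mean mass that $\tau$ sends out of $[0,1)$ equals the mean mass it sends into $[0,1)$. This says $\mathbb E^0\|V^*\delta_0\|^2=\nu'$.

But $\|V^*\delta_0\|^2$ is the supremum in (11) restricted to the span of the $k_t$, so it is at most $\Lambda_\nu$. Let $\nu'\uparrow\nu$. ∎

### 4.4 Proof of Theorem 4

*The view from a typical level.* Write $\mathcal E$ for the spectrum. Let $F\ge0$ be bounded and continuous, and let $\chi\ge0$ be continuous with compact support and integral one. Then
$$\frac1N\sum_iF\big(E_i,N(\mathcal E-E_i)\big)=\int de\sum_{u\in N(\mathcal E-e)}\chi(u)\,F\big(e+u/N,\ N(\mathcal E-e)-u\big).$$
By (B) and Fatou's lemma, the lower limit of the expectation is at least $\int\rho(e)\,\mathbb E^0F(e,\Xi/\rho(e))\,de$. Both sides describe probability laws, so this inequality for all $F$ gives convergence in law. The independent weights can be attached on both sides.

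*Distant levels.* Put $v_j=N(E_j-E_I)$. Call a level isolated if no other level lies within $\delta/N$ of it. Isolated levels are $\delta/N$-separated, so summing first over $I$ at fixed $j$ gives
$$\mathbb E\Big[\mathbf 1\{I\text{ isolated}\}\sum_{|v_j|>L}\frac{w_j}{v_j^2}\Big]\le2\,\mathbb Ew\,\Big(\frac1{L^2}+\frac1{\delta L}\Big).$$
Since $\Xi$ is simple, $\limsup_N\Pr(I\text{ is not isolated})\to0$ as $\delta\to0$. The finite measures $\sum_jw_j(1+v_j^2)^{-1}\delta_{v_j}$ therefore converge in law for the weak topology, jointly with $E_I$ and $w_I$.

*The lower bound.* Fix finitely many $x$. Pass to a subsequence along which the $\ell_{I,\lceil xN\rceil}$ also converge jointly in law, to limits $\ell_x$. By Skorokhod representation we may take all these convergences, including (A), to be almost sure.

Let $f\in\mathcal S_{\nu(x,e)}$. Apply Lemma 5 to each of its terms, with $s=\nu'\rho(e)$ and $e_N=E_I+t/(N\rho(e))$, and insert the resulting polynomial in (3). The decay bound in the lemma and the weak convergence above show that the quotient in (3) tends to the quotient in (11). Hence $\ell_x\ge\Lambda_{\nu(x,e)}$.

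*Equality.* By (1) and Lemma 6,
$$x=\mathbb E\,\ell_x\ge\int\rho(E)\,\mathbb E^0\Lambda_{\nu(x,E)}\,dE\ge\int\sigma_x(E)\,dE=x .$$
So $\ell_x=\Lambda_{\nu(x,e)}$ almost surely, along every such subsequence. We also learn that $\mathbb E^0\Lambda_{\nu(x,E)}=\nu(x,E)$ for $\rho$-almost every $E$.

Since $\ell_{I,k}$ is monotone in $k$, Riemann sums give (12). The equality in (13) follows from (4) and bounded convergence. The inequality follows as in (9), because $\Lambda_\nu=w_0/(w_0+z)$ with $z$ independent of $w_0$.

On the circle, replace Lemma 5 by the Dirichlet kernels $(2M+1)^{-1}\sum_{|n|\le M}e^{2\pi in(u-t)/N}$, with $M=\lfloor\nu'N/2\rfloor$ and $|u|\le N/2$. Multiplying by a common power of $e^{2\pi iu/N}$ turns them into polynomials, and the rest is unchanged. ∎

Thus the local mean of $C_I/N$ is $\int_0^1(1-\nu(x,E))\,dx$, which depends only on the density of states, as argued in [1]. The fluctuations need only $\Xi$ and the law of the weights in addition. Given (A) and (B), this proves the agreement between chaotic Hamiltonians and RMT that [1] observed for eigenstate complexity.

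## 5 Universality classes and the value of the plateau

### 5.1 Wigner–Dyson statistics

Let $\mathrm{Sine}_\beta$ be the bulk limit of the Gaussian $\beta$-ensemble [18], normalized to density one. It is simple and stationary, and it is also the local limit of the circular $\beta$-ensemble [19, 20]. By Theorem 4, we may compute $\Lambda_\nu$ in the circular ensemble and use the answer for every Hamiltonian with these statistics.

For a standard Brownian motion $B$, put
$$\mu=1+\alpha,\qquad A_s=\int_0^se^{2B_t-2\mu t}\,dt,\qquad s(\nu)=-\frac1\beta\ln(1-\nu).$$
We need the identities of Dufresne and Yor [23]. Let $\gamma_c$ denote a Gamma variable of shape $c$. Let $T$ be an independent exponential time of rate $\lambda$, and put $r=(\mu+\sqrt{\mu^2+2\lambda})/2$. Then
$$A_\infty\overset d=\frac1{2\gamma_\mu},\qquad\int_0^Te^{2B_t+2\mu t}\,dt\overset d=\frac{\xi}{2\gamma_{r-\mu}}, \tag{14}$$
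where $\xi\sim\mathrm{Beta}(1,r)$ is independent of $\gamma_{r-\mu}$.

**Proposition 7.** *Let $\Xi=\mathrm{Sine}_\beta$, with weights of the same index $\beta$. Under the Palm law reweighted by $w_0/\alpha$,*
$$\big(w_0,(\Lambda_\nu)_\nu\big)\overset d=\big(1/(2A_\infty),\ (A_{s(\nu)}/A_\infty)_\nu\big).$$

The circular computation behind this is that of [4]; see also [9]. We include it for completeness.

*Proof.* By [21], the spectral measure of a random state in the circular ensemble has independent, rotation-invariant Verblunsky coefficients. For $n\le N-2$ their squared moduli are $\mathrm{Beta}(1,\alpha(N-n-1))$, and the last coefficient has modulus one. Averaging the measure over the last coefficient gives $|\varphi_{N-1}(e^{i\theta})|^{-2}d\theta/2\pi$, where the $\varphi_n$ are the orthonormal polynomials [22].

Choose a level $i$ with probability $w_i/W$ and evaluate the polynomials there. Then $q_i(n)=(w_i/W)|\varphi_n|^2$. The Szegő recursion gives
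$$|\varphi_n|^2=\prod_{j<n}\frac{|1-\zeta_j|^2}{1-|\zeta_j|^2},$$
where $\zeta_j$ is the conjugate of the $j$th coefficient times a phase determined by $\theta$ and the earlier coefficients. The density $|\varphi_{N-1}|^{-2}$ factorizes. So the $\zeta_j$ are independent, their moduli keep their laws, and their phases acquire the density $(1-|\zeta_j|^2)/|1-\zeta_j|^2$.

Given $|\zeta_j|$, the logarithm of the $j$th factor has mean $\ln(1-|\zeta_j|^2)$, and variance asymptotic to $2|\zeta_j|^2$ as $\zeta_j\to0$. For large $N-j$, its unconditional mean and variance are thus asymptotic to $-1/(\alpha(N-j))$ and $2/(\alpha(N-j))$. Its fourth moment is $O((N-j)^{-2})$. The invariance principle gives, locally uniformly in $\nu<1$,
$$\ln|\varphi_{\lfloor\nu N\rfloor}|^2\Longrightarrow2B_{s(\nu)}-2s(\nu),\qquad\frac1N\sum_{n<\nu N}|\varphi_n|^2\Longrightarrow\beta A_{s(\nu)} .$$

The full sum $N^{-1}\sum_{n<N}|\varphi_n|^2=W/(Nw_i)$ tends in law to $\alpha/\gamma_\mu$. Any joint limit of it is at least $\beta A_\infty$, which has the same law by (14). The two are therefore equal almost surely. Dividing, and comparing with Theorem 4 reweighted by $Nw_I/W$, proves the claim. ∎

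Together with (12), this gives the limit law of eigenstate complexity for any density satisfying (A), including the Gaussian. The level is chosen uniformly there, so Wiener measure must be reweighted by $\alpha/w_0=\beta A_\infty$.

### 5.2 Finding the plateau for the semicircle

**Theorem 8.** *Assume (A) with the semicircle density on $[-2,2]$, assume (B), and take a random state of index $\beta$. Then*
$$\Big(E_I,\frac{C_I}N\Big)\Longrightarrow\Big(e,\ \big(1-\tfrac{e^2}4\big)Y\Big),\qquad Y=\int_0^12(1-\nu)(1-\Lambda_\nu)\,d\nu ,$$
*and for every $\Xi$,*
$$\lim\frac{\mathbb E\,C_{\rm plateau}}N\ge c_\beta^{\rm sc}:=\frac1{2\beta}\int_0^\infty\big(3m(z)^2-2m(z)^3\big)\,dz. \tag{15}$$
*If $\Xi=\mathrm{Sine}_\beta$, as for the Gaussian $\beta$-ensemble, the limit equals*
$$\mathcal P_\beta=\frac{3\beta}4\sum_{j\ge0}\frac{(1+\beta/2)_j}{(r)_j\,(r+j)^2},\qquad\text{where }r>0,\quad r^2-\Big(1+\frac\beta2\Big)r=\beta. \tag{16}$$

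*Proof.* For the semicircle, (10) gives $(1-\nu(x,E))^2=\big(1-x/(1-E^2/4)\big)_+$. So if $f(1)=0$,
$$\int_0^1f(\nu(x,E))\,dx=\Big(1-\frac{E^2}4\Big)\int_0^12(1-\nu)f(\nu)\,d\nu .$$
The prefactor averages to $3/4$, and $\Lambda_1=1$ by Lemma 6. The first claim now follows from (12). For (15), use (13) and the following consequence of (7):
$$\int_0^12(1-\nu)h(\nu)\,d\nu=\frac{2\alpha}3-\int_0^\infty\Big(m^2-\frac23m^3\Big)dz .$$

If $\nu$ has density $2(1-\nu)$, then $T=s(\nu)$ is exponential of rate $2\beta$. Since $\mathbb E\,C_{\rm plateau}=\mathbb E[w_IC_I]/\alpha$, Proposition 7 gives
$$\mathcal P_\beta=\tfrac34\,\mathbb E\big[1-A_T/A_\infty\big].$$
By the Markov property, $A_\infty-A_T=e^{2B_T-2\mu T}A'_\infty$, with $A'_\infty$ an independent copy of $A_\infty$. By time reversal, $e^{-2B_T+2\mu T}A_T$ has the second law in (14), with $r$ as in (16). Hence, with independent variables on the right,
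$$1-\frac{A_T}{A_\infty}\overset d=\frac{\gamma_{r-\mu}}{\gamma_{r-\mu}+\xi\gamma_\mu}=\sum_{j\ge0}Z(1-Z)^j(1-\xi)^j,\qquad Z=\frac{\gamma_{r-\mu}}{\gamma_{r-\mu}+\gamma_\mu}.$$
The Beta moments are $\mathbb EZ(1-Z)^j=(r-\mu)(\mu)_j/(r)_{j+1}$ and $\mathbb E(1-\xi)^j=r/(r+j)$. Using $r(r-\mu)=\beta$ gives (16). ∎

For $\beta=1,2,4$ the root is $r=2$, $1+\sqrt3$ and $4$. The two integer cases sum in elementary terms:
$$\mathcal P_1=\frac32\Big(\int_0^1\frac{-\ln t}{\sqrt{1-t}}\,dt-1\Big)=\frac92-6\ln2,\qquad\mathcal P_4=9\sum_{n\ge4}\frac1{(n-1)n^2}=\frac{61}4-\frac{3\pi^2}2 .$$
Evaluating (8), (15) and (16) numerically gives the following values, in units of $N$.

| $\beta$ | Floor for all spectra, $c_\beta$ | Floor for the semicircle under (B), $c_\beta^{\rm sc}$ | Gaussian ensemble, $\mathcal P_\beta$ |
|---|---|---|---|
| 1 | 0.285 | 0.329 | 0.341 |
| 2 | 0.367 | 0.398 | 0.403 |
| 4 | 0.425 | 0.444 | 0.446 |

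For a semicircle density and a fixed ensemble of states, no local statistics allowed by (B) can bring the limiting plateau more than $4\%$, $1.5\%$ and $0.5\%$ below the GOE, GUE and GSE values respectively.

## 6 Discussion

For random initial states, the plateau measures the width of the energy eigenstates on the Krylov chain. Random matrices lie close to the bottom of its range, and spectra with strongly localized eigenstates lie at the top. This does not conflict with the suppression found in [3, 5], where the initial operator or state is not Haar-random. Nor does it conflict with the decrease of the plateau at small $\beta$ in [1, 4], since there the distribution of the state changes along with the spectrum. The sum rule separates the two effects.

Several questions remain. We do not claim that $c_\beta$ is optimal. Equality in (9) would require $z_{i,k}$ not to fluctuate, and equally spaced eigenphases are a natural candidate for the true minimizer.

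We have also not proved that Poisson statistics give a strictly higher plateau than Wigner–Dyson statistics, as seen numerically in [4]. By (13), this reduces to comparing $\mathbb E^0\Lambda_\nu^2$ for the two processes.

For the TFD, Theorem 4 identifies the limit law of eigenstate complexity, but we have no closed form for it. Finally, for any particular chaotic spin chain, (B) remains a hypothesis.
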